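# CONSISTENCY OF PRODUCT PARTITION MODELS WITH POLYNOMIAL COHESIONS

Claude

*Autonomous unpublished manuscript*

We study the change point model of Barry and Hartigan in which each block is a sample from a dominated family, and block lengths $j$ have positive prior probabilities decaying like $j^{-\kappa}$, $\kappa>2$. Consistency was known for zero or one change point under a sufficiently diffuse prior on the block parameter. We remove both restrictions. If the true parameters are drawn from the prior, any nondegenerate prior will do. With no change, the posterior odds of a change are of exact order $1/n$. With any fixed number of changes, and segments long compared with $\log n$, the posterior and true change points lie within $O_p(1)$ of each other. The same holds at fixed parameter values in regular exponential families, for every continuous positive prior density. Under uniform separation and regularity conditions the number of changes may grow with $n$. For one change between regular fixed parameters, we find the exact constant in the length of the shortest segment that the posterior detects.

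*Key words and phrases.* Product partition models, change points, posterior consistency, fractional moments.

**1. Introduction.** A product partition model cuts a sequence $\mathbf X=(X_1,\dots,X_n)$ at random into blocks and treats the blocks as independent. Let $ij$ stand for the block $i+1,\dots,j$. The posterior probability of a partition $\rho$ is

$$p(\rho|\mathbf X)\propto\prod_{ij\in\rho}c_{ij}f_{ij},$$

where the *cohesion* $c_{ij}$ expresses prior preference for the block and $f_{ij}$ is the marginal density of its observations $X_{ij}$.

Barry and Hartigan (1992) take the cohesions from a stationary renewal process whose jumps have probabilities of order $j^{-\kappa}$, $\kappa>2$. By their Theorem 1, the posterior settles on a single block when there is no change. By their Theorem 2, it puts all its change points within $O_p(1)$ of a single true change at $m$, provided $\min(m,n-m)/\log n\to\infty$. Both theorems assume a bound on likelihood ratios with a small enough constant per block, which is obtained by making the parameter prior diffuse. For normal observations of unit variance and their suggested cohesions, for instance, the first result is established for prior standard deviations $\sigma_0>3.74$. They raise the possibility that every $\sigma_0$ would do, and they conjecture that consistency extends to any number of change points.

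In this paper we prove both statements. We work with clustered parameters: each block is an i.i.d. sample from a dominated family, with its own parameter drawn from a prior $\Pi$. This is the class in which Barry and Hartigan check their hypotheses. We assume that the family contains the true distributions, that every block length has positive prior probability, and that $\Pi$ is not concentrated on a single distribution. The true parameters may be drawn from $\Pi$, and then no condition on smoothness, dimension or diffuseness is needed. They may instead be fixed, subject to a moment condition on a single block. That condition holds in regular exponential families for every continuous positive prior density, and so for every $\sigma_0$.

Theorem 1 treats data with no change. The posterior odds of a change are $O_p(1/n)$, and $n$ times the odds has a positive limit in distribution whenever the ordinary one-sample posterior is consistent. Theorem 2 treats $K$ changes, when adjacent distributions are uniformly separated and each segment is longer than a large multiple of the logarithm of its neighbours' lengths. Its constants depend on neither $n$ nor $K$. Theorem 3 shows that, for one change at $m\le n/2$ between fixed parameters with finite Kullback–Leibler divergence $I$, the threshold for consistency is $mI=\log n$. Theorem 4 shows, in the normal model, that the power of $K$ in our localization rate cannot be improved.

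**2. Clustered parameters and true distributions.** The sample space has a countably generated $\sigma$-field, and $f(x|\theta)$ is a jointly measurable family of densities with respect to a $\sigma$-finite measure. We write $P_\theta$ for the law of an observation or of a sample, and $PY$ for the expectation of $Y$ under $P$. For a probability $\Pi$ on the parameter space $\Theta$,

$$f_{ij}=\int\prod_{l=i+1}^j f(X_l|\theta)\,\Pi(d\theta).$$

Let $g$ be a strictly positive probability function on $1,2,\dots$ such that $j^\kappa g(j)$ has a finite positive limit, where $\kappa>2$. Put $G(j)=\sum_{l\ge j}g(l)$ and $H(j)=\sum_{l\ge j}G(l)$. Let $\chi_{ij}=1_{\{i=0\}}+1_{\{j=n\}}$. The cohesion $c_{ij}$ is $g(j-i)$, $G(j-i)$ or $H(j-i)$ according as $\chi_{ij}$ is 0, 1 or 2. This is the stationary prior of Barry and Hartigan with tail power $-\kappa$, and $c_{ij}$ lies between two constant multiples of $(j-i)^{\chi_{ij}-\kappa}$. The *endpoints* of a partition are its change points together with 0 and $n$. The partition with a single block is $\rho_0$. None of $f,\Pi,g$ depends on $n$.

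We assume throughout that $\Pi$ is *nondegenerate*: for some set $B$, the probability $P_\theta B$ is not $\Pi$-almost surely constant. This assumption is necessary. Without it the data have the same law under every partition, so the posterior equals the prior, and $p(\rho_0)=H(n)/H(1)\to0$.

The true distribution $P$ has change points $m_1<\dots<m_K$. Set $m_0=0$ and $m_{K+1}=n$. We call $m_{r-1}m_r$ the $r$th *segment* and write $n_r$ for its length. The segments are independent, and the $r$th is a sample from $P_{\theta_r}$. One of the following two descriptions applies to all of them.

(R) *Random parameters.* Each $\theta_r$ is drawn from $\Pi$ conditioned on a set $S_r$ with $\Pi(S_r)\ge\delta>0$. Here we put $d=0$.

(F) *Fixed parameters.* Each $\theta_r$ is fixed, and $S_r=\{\theta_r\}$. There are $d\ge0$ and finite constants $M_\gamma$ such that $L_N=f_{0N}/\prod_{l\le N}f(X_l|\theta_r)$ satisfies

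$$P_{\theta_r}\big(N^{d/2}L_N\big)^\gamma\le M_\gamma\qquad\text{for all } r,\ N\ge1,\ -\infty<\gamma<1.$$

The $M_\gamma$ are not required to be small. We verify (F) for standard families at the end of Section 4. In both cases we suppose that adjacent segments are separated, in the sense that there are sets $B_r$ with

$$P_\theta B_r-P_{\theta'}B_r\ge\delta\qquad\text{for }\theta\in S_r,\ \theta'\in S_{r+1},\ 1\le r\le K.\tag{1}$$

The symbol $\Pr$ refers to drawing $\mathbf X$ from $P$ and then $\rho$ from the posterior.

Later work on Bayesian consistency has, to our knowledge, dealt with other priors. Lian (2010) recovers the number and positions of the changes when the number and the levels are bounded in advance. Du, Kao and Kou (2016) study the maximizer of a marginal likelihood under parametric regularity conditions. Martin and Shen (2017) and Guha and Datta (2021) consider normal models in which the prior cost of a change point grows with $n$. In the present model a short block has a fixed prior cost, and the prior expects a number of changes proportional to $n$. It is the data that must exclude them.

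**3. Fractional moments.** Like Barry and Hartigan, we bound moments of order less than one. They bound each partition separately, which is why they need a small constant. We first sum over all partitions of a long stretch, and only then take the moment. This device, and the renewal inequality in Lemma 3, come from the work of Derrida, Giacomin, Lacoin and Toninelli (2009, Proposition 2.5) on disordered pinning models. A test of serial correlation will take the place of their change of measure.

Fix $\alpha\in(2/\kappa,1)$ and put

$$\lambda=\kappa+d/2,\qquad w_{ij}=(j-i)^{\chi_{ij}-\lambda},\qquad w_{ii}=1.$$

Then $\lambda\alpha>2$ and $(\lambda-1)\alpha>1$. Positive constants $C,c$ may vary from line to line. They depend on $f,\Pi,g,\alpha,\delta,d$ and the $M_\gamma$, but not on $n$, $K$ or the $m_r$.

If $i<x<j$, the longer of $ix$ and $xj$ has $w$ at most $Cw_{ij}$, and the shorter has $w$ at most its length to the power $1-\lambda$. Hence

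$$\sum_{x=i}^j(w_{ix}w_{xj})^\alpha\le Cw_{ij}^\alpha.\tag{2}$$

The *weight* of a partition of $st$ is the product of $c_{ij}f_{ij}$ over its blocks. Let $Z_{st}$ be the total weight of all such partitions, with $Z_{ss}=1$. The true change points cut $st$ into *pieces*. Let $T_{st}$ and $W_{st}$ be the products, over the pieces $uv$, of $c_{uv}f_{uv}$ and of $w_{uv}$ respectively.

For a nonnegative function $Y$ of a specified group of observations, define

$$\|Y\|=\sup_\nu\int Y^\alpha q_\nu^{1-\alpha}.$$

Here $\nu$ runs over all distributions of $(\theta_1,\dots,\theta_{K+1})$ on $\prod S_r$, and $q_\nu$ is the resulting density of that group. Part (b) of the next lemma is a form of Le Cam's inequality for affinities between convex hulls; see Le Cam (1986) and Kleijn and van der Vaart (2006).

LEMMA 1. (a) $\|\sum Y_k\|\le\sum\|Y_k\|$, *and* $\|aY\|=a^\alpha\|Y\|$ *for constants* $a\ge0$.

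(b) *If $x,x'$ are disjoint groups of observations, then* $\|Y(x)Y'(x,x')\|\le\|Y\|\sup_x\|Y'(x,\cdot)\|$.

(c) *If $\int Y\le1$, then $\|Y\|\le1$, and for every event $E$,*

$$\|Y\|\le\Big(\int_EY\Big)^\alpha+\sup_\nu\Big(\int_{E^c}q_\nu\Big)^{1-\alpha}.$$

PROOF. Part (a) follows from the subadditivity of $y^\alpha$. For (b), write $q_\nu(x,x')=q_\nu(x)q_{\nu'}(x')$, where $\nu'$ is the conditional law of the parameters given $x$, and integrate over $x'$ first. Part (c) is Hölder's inequality, applied on the whole space or separately on $E$ and $E^c$. □

By (c) in case (R), and by assumption in case (F), a block $ij$ inside one segment satisfies

$$\|f_{ij}\|\le C(j-i)^{-d\alpha/2},\qquad\|c_{ij}f_{ij}\|\le Cw_{ij}^\alpha.\tag{3}$$

LEMMA 2. *Suppose that $J$ true change points lie strictly between $s$ and $t$. For any nonnegative function $Y$ of $X_{st}$,*

$$P(Y/T_{st})^{\alpha^2}\le C^{J+1}\big(\|Y\|/W_{st}^\alpha\big)^\alpha.$$

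*If $Y$ is the total weight of a family of partitions of $st$, the right side also bounds the probability, under $\Pr$, that $s$ and $t$ are endpoints of $\rho$ and that the part of $\rho$ between them belongs to the family.*

PROOF. Let $q$ be the true density of $X_{st}$. Dropping subscripts, Hölder's inequality gives

$$P(Y/T)^{\alpha^2}\le\Big[P\Big(\frac{Y}{Wq}\Big)^\alpha\Big]^\alpha\Big[P\Big(\frac{Wq}{T}\Big)^{\alpha^2/(1-\alpha)}\Big]^{1-\alpha}.$$

The first bracket is at most $\|Y\|/W^\alpha$. The ratio $Wq/T$ is a product of $J+1$ independent factors, one for each piece. The factor for a piece of length $N$ is at most $C/\delta$ under (R), and at most $C(N^{d/2}L_N)^{-1}$ under (F), with $L_N$ computed from that piece. So the second bracket is at most $C^{J+1}$.

The posterior probability in the last assertion equals $Z_{0s}YZ_{tn}/Z_{0n}$, and $Z_{0n}\ge Z_{0s}T_{st}Z_{tn}$. It is therefore at most $\min(1,Y/T_{st})\le(Y/T_{st})^{\alpha^2}$. □

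The next lemma says that all the partitions of a homogeneous stretch, taken together, obey the same bound as a single block.

LEMMA 3. *If $ij$ lies inside one segment, then $\|Z_{ij}\|\le Cw_{ij}^\alpha$.*

PROOF. Consider $N$ observations with parameter in $S_r$. Let $Z_N$ be their total weight when every block, including the first and last, is given the cohesion $g$. Put $z_N=\|Z_N\|$ and $z_0=1$. We show first that $z_N\to0$, and then that $z_N\le CN^{-\lambda\alpha}$.

Let $Q$ be the law of an infinite sequence made of independent blocks, with lengths drawn from $g$ and parameters from $\Pi$. Then $Z_N$ is the density of $Q\{X_{0N}\in\cdot\,,\ \text{a block ends at }N\}$, so $z_N\le1$. Choose $B$ such that $U=P_\theta B$ has positive variance under $\Pi$. Set $\xi_l=1_B(X_l)$ and

$$\Gamma_N=\frac1N\sum_{l<N}\xi_l\xi_{l+1}-\Big(\frac1N\sum_{l\le N}\xi_l\Big)^2.$$

Let $G_0=\sum jg(j)$, so that $1<G_0<\infty$. Under $Q$, the sum of the $\xi_l$ over a block has mean $G_0\,\Pi U$. The sum of adjacent products within a block has mean $(G_0-1)\Pi(U^2)$. The products across block boundaries form a stationary 1-dependent sequence with mean $(\Pi U)^2$. By the strong law,

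$$\Gamma_N\to\Gamma=(1-1/G_0)\operatorname{var}(U)>0\qquad Q\text{-almost surely}.$$

For every $\theta$, on the other hand, a variance calculation gives $P_\theta|\Gamma_N|\le CN^{-1/2}$. Lemma 1(c) with $E=\{\Gamma_N\le\Gamma/2\}$ now shows that $z_N\to0$, uniformly in the choice of $S_r$.

Put $\beta=\lambda\alpha>2$. For $N\ge\ell$, classify partitions by the block that contains the $\ell$th observation. Lemma 1 and (3) give

$$z_N\le\sum_{j=\ell}^Na_jz_{N-j},\qquad a_j=C\sum_{i=0}^{\ell-1}z_i(j-i)^{-\beta}.\tag{4}$$

We have $\sum_{j\ge\ell}a_j\le C\sum_{h=1}^{\ell}z_{\ell-h}h^{1-\beta}$, which tends to 0 as $\ell\to\infty$ by dominated convergence. Fix $\ell$ so that $\sum a_j\le2^{-\beta-1}$. Since $j-i\ge j/\ell$, we also have $a_j\le Cj^{-\beta}$.

Summing (4) gives $\sum_{N\le M}z_N\le\ell+\frac12\sum_{N\le M}z_N$, so $\sum z_N\le2\ell$. Splitting the sum in (4) at $j=N/2$ then gives

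$$N^\beta z_N\le\tfrac12\max_{M<N}M^\beta z_M+C\qquad(N\ge\ell).$$

By induction $N^\beta z_N$ is bounded. This proves the lemma for $0<i<j<n$.

For $i=0$ and $j<n$, apply (2) and (3) to $Z_{0j}=\sum_{0<x\le j}c_{0x}f_{0x}Z_{xj}$. The case $i>0$, $j=n$ is symmetric. The same identity with $j=n$ then gives the remaining case. □

**4. Consistency in the absence of change points.** Let $\Omega_n=[1-p(\rho_0|\mathbf X)]/p(\rho_0|\mathbf X)$ be the posterior odds of at least one change. For $x<n$ the weight $Z_{0x}$ does not depend on $n$, so for an infinite sample we may define

$$V=\sum_{x=1}^\infty\frac{Z_{0x}}{\prod_{l\le x}f(X_l|\theta_1)}.$$

THEOREM 1. *Let $K=0$, let $\Pi$ be nondegenerate, and assume* (R) *or* (F).

(a) *For each $0<\gamma<1$, $\sup_nP(n\Omega_n)^\gamma<\infty$. In particular, $p(\rho_0|\mathbf X)\to1$ in probability.*

(b) *In case* (F), *suppose also that the posterior for $P_\theta$ based on a sample from $P_{\theta_1}$ is consistent in total variation. Then, in both cases, $0<V<\infty$ almost surely and*

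$$n\Omega_n\to(\kappa-2)(V+V')\quad\text{in distribution},$$

*where, given $\theta_1$, $V'$ is an independent copy of $V$.*

PROOF. We have $\Omega_n=Y/T_{0n}$ with $Y\le\sum_{0<x<n}Z_{0x}Z_{xn}$. By Lemma 3,

$$\|Y\|\le C\sum_{0<x<n}[x(n-x)]^{(1-\lambda)\alpha}\le Cn^{(1-\lambda)\alpha}=Cn^{-\alpha}W_{0n}^\alpha.$$

Lemma 2, with $\alpha^2\ge\gamma$, proves (a).

For (b), point masses are among the $\nu$ in the definition of $\|\cdot\|$, so $PV^\alpha\le\sum_x\|Z_{0x}\|<\infty$. The first term of $V$ is almost surely positive.

Fix an integer $A$ and let $n\ge4A$. Let $Y_A$ be the weight of the partitions that have a change point in $(A,n-A)$, or have change points in both $[1,A]$ and $[n-A,n-1]$. Then

$$Y_A\le\sum_{A<x<n-A}Z_{0x}Z_{xn}+\sum_{0<x\le A}\ \sum_{n-A\le y<n}Z_{0x}Z_{xy}Z_{yn}.$$

Lemma 3 gives $\|nY_A\|\le C(A^{1-(\lambda-1)\alpha}+n^{-\alpha})W_{0n}^\alpha$. By Lemma 2, the contribution of these partitions to $n\Omega_n$ vanishes in probability when first $n$ and then $A$ tends to infinity.

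The partitions whose last change point is at $x\le A$ contribute

$$\frac{nG(n-x)}{H(n)}\,Z_{0x}\,\frac{f_{xn}}{f_{0n}}.$$

The first factor tends to $\kappa-2$. The ratio $f_{0n}/f_{xn}$ is the predictive density of $X_{0x}$ given $X_{xn}$.

The one-sample posterior is consistent in total variation. In case (F) this is assumed. In case (R) it follows from the theorem of Doob (1949), by which the posterior is almost surely consistent for a random element of a Polish space that is a function of the infinite sample. Indeed $f(\cdot|\theta)$ is a random element of the separable space $L^1$, and is determined by the limiting frequencies of a countable generating algebra.

It follows that the predictive density converges in $L^1$, in probability, to $\prod_{l\le x}f(\cdot|\theta_1)$. Since $X_{0x}$ is independent of $X_{xn}$ given $\theta_1$,

$$\frac{f_{0n}}{f_{xn}\prod_{l\le x}f(X_l|\theta_1)}\to1\quad\text{in probability}.$$

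So the partitions with all change points in $[1,A]$ contribute $\kappa-2$ times the $A$th partial sum of $V$, plus $o_p(1)$. Those with all change points in $[n-A,n-1]$ contribute the same function of $X_n,\dots,X_{n-A+1}$, plus $o_p(1)$. Letting $A\to\infty$ completes the proof. □

Taking $S_1=\Theta$ in (R) gives data with density $f_{0n}$, which is how Barry and Hartigan define consistency for $\rho_0$. In that sense, then, *the model is consistent for $\rho_0$ if and only if $\Pi$ is nondegenerate*.

We now check (F), using the familiar division into shells of Ghosal, Ghosh and van der Vaart (2000).

LEMMA 4. *Let $\Theta\subset\mathbb R^d$, and let $\Pi$ have a density bounded away from $0$ and $\infty$ on the ball $|\theta-\theta_0|\le\eta_0$. Suppose that*

(i) *for each $a>0$, $P_{\theta_0}[f(X|\theta_0)/f(X|\theta)]^a\le1+O(|\theta-\theta_0|^2)$ as $\theta\to\theta_0$;*

(ii) *for each $N$ and $0<\eta\le\eta_0$, there is an event $E$ depending on $N$ observations such that $P_{\theta_0}E^c+\sup_{|\theta-\theta_0|\ge\eta}P_\theta E\le Ce^{-cN\eta^2}$.*

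*Then the bounds in* (F) *hold at $\theta_0$, and the one-sample posterior is consistent in total variation there.*

PROOF. Fix $a>0$. Restrict the integral defining $L_N$ to a ball about $\theta_0$ whose radius is a small multiple of $N^{-1/2}$. This ball has prior mass at least $cN^{-d/2}$. Jensen's inequality and (i) give $P_{\theta_0}L_N^{-a}\le CN^{ad/2}(1+C/N)^N$, which settles the negative moments.

For $0<\gamma<1$ we use Lemma 1, whose proof is valid with $\gamma$ in place of $\alpha$. Divide the ball of radius $\eta_0$ into the shells $j\le\sqrt N|\theta-\theta_0|<j+1$, of prior mass at most $C(j+1)^dN^{-d/2}$. Applying (ii) to the shells with $j\ge1$ and to the exterior of the ball gives

$$P_{\theta_0}L_N^\gamma\le C\sum_{j\ge0}\big[(j+1)^dN^{-d/2}\big]^\gamma e^{-cj^2}+Ce^{-cN}\le CN^{-\gamma d/2}.$$

In the same way, for fixed $\eta$ the part of $L_N$ due to $|\theta-\theta_0|\ge\eta$ is exponentially small in probability, whereas $1/L_N=O_p(N^{d/2})$. So the posterior concentrates at $\theta_0$. Finally, (i) with $a=1$ shows that $P_\theta\to P_{\theta_0}$ in total variation as $\theta\to\theta_0$. □

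EXAMPLE 1 (Exponential families). Let $\theta_0$ be interior to the natural parameter space of a minimal $d$-dimensional exponential family, with the prior density continuous and positive near $\theta_0$. With $u=\theta-\theta_0$, write

$$f(x|\theta)=f(x|\theta_0)\exp\{u'\tau(x)-\Psi(u)\},\qquad P_{\theta_0}\tau=0.$$

The expectation in (i) is $\exp\{\Psi(-au)+a\Psi(u)\}=1+O(|u|^2)$. By convexity there is $c_0>0$ such that $\Psi(u)\ge2c_0\eta|u|$ whenever $|u|\ge\eta$ and $\eta$ is small. Let $E$ be the event that the sample mean of $\tau$ has length at most $c_0\eta$. On $E$ the likelihood ratio of every such $\theta$ is at most $e^{-c_0N\eta^2}$, and Chernoff's bound controls $P_{\theta_0}E^c$. This gives (ii).

The constants, and hence the $M_\gamma$, are uniform over compact sets of such points $\theta_0$. In particular (F) holds for normal means with any normal prior, and for Bernoulli probabilities in $(0,1)$ with any beta prior.

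EXAMPLE 2 (Location families). Let $f(x|\theta)=f_0(x-\theta)$ on the line, with $\log f_0$ Lipschitz, as for the Cauchy, Laplace and logistic densities. Let the prior density be continuous and positive. The ratio $R$ in (i) is uniformly $1+O(|\theta-\theta_0|)$ and has $P_\theta R=1$, so $P_{\theta_0}R^a=P_\theta R^{a+1}=1+O(|\theta-\theta_0|^2)$. Condition (ii) follows from the inequality of Hoeffding (1963), applied to the fraction of observations below $\theta_0$.

**5. Consistency for many change points.** Now let $K\ge1$. Our only requirement on the lengths of the segments is

$$\min(n_r,n_{r+1})\ge\Lambda\log(n_r+n_{r+1}),\qquad1\le r\le K,\tag{5}$$

for a large constant $\Lambda$. This involves neighbouring segments only, and allows $K$ to be proportional to $n$. It implies that a segment of length $l$ has neighbours of length at most $e^{l/\Lambda}$. Put $\phi(y)=ye^{y/\Lambda}$.

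Call a block $ij$ *mixed* if $i<m_r<j$ for some $r$. For each such $r$, let $\mu_r$ be the length of the shorter of the two pieces of $ij$ that meet at $m_r$. The *depth* of the block is the sum of these $\mu_r$. In the next two lemmas, (1) and (5) hold with $\Lambda\ge\Lambda_0$, where $\Lambda_0$ is a sufficiently large constant. The constants $C,c$ do not depend on $\Lambda$.

LEMMA 5. *A mixed block $ij$ with $J+1$ pieces and depth $D$ satisfies*

$$\|c_{ij}f_{ij}\|\le C^Je^{-cD}W_{ij}^\alpha.$$

PROOF. Let the pieces have lengths $l_0,\dots,l_J$, and single out a longest one, of length $l_*$. Around each $m_r$ inside the block take a window with $h_r=\lfloor\mu_r/3\rfloor$ observations on either side. The windows are disjoint, and they leave uncovered at least $l_*/3$ observations of the longest piece.

Factor $f_{ij}$ into the density of these uncovered observations, the successive conditional densities of the windows, and the conditional density of the rest. Each conditional density is a mixture of i.i.d. densities.

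For a nonempty window, let $E$ be the event that the relative frequency of $B_r$ in its left half exceeds that in its right half by more than $\delta/2$. By Hoeffding's inequality, $E$ has probability at most $e^{-h_r\delta^2/4}$ under every i.i.d. law. By (1), $E^c$ obeys the same bound under every $q_\nu$. Lemma 1(b), (c) and (3) therefore give $\|f_{ij}\|\le C^Jl_*^{-d\alpha/2}e^{-cD}$. Since $\chi_{ij}<\kappa$,

$$\|c_{ij}f_{ij}\|\le C^Je^{-cD}\big(l_*^{\chi_{ij}-\lambda}\big)^\alpha.\tag{6}$$

It remains to bound

$$\frac{l_*^{\chi_{ij}-\lambda}}{W_{ij}}=\Big(\frac{l_*}{l_0}\Big)^{1_{\{i=0\}}}\Big(\frac{l_*}{l_J}\Big)^{1_{\{j=n\}}}\prod\nolimits' l_u^\lambda,\tag{7}$$

where the product omits the longest piece.

Match each piece in the product with the true change point $m_r$ at its end facing the longest piece. This matching is one-to-one. If the piece is no longer than its neighbour across $m_r$, its length is $\mu_r$. Otherwise that neighbour is not the longest piece, so it lies strictly between two pieces and is a whole segment, of length $\mu_r$. Then (5) gives $l_u\le e^{\mu_r/\Lambda}$. In both cases $l_u\le\phi(\mu_r)$.

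If $i=0$ and the longest piece is not the first, its left neighbour is a whole segment of length at most $D$, so $l_*\le e^{D/\Lambda}$. The same reasoning applies when $j=n$. Thus (7) is at most $e^{(\lambda+2)D/\Lambda}\prod\mu_r^\lambda$. With $c$ as in (6), take $\Lambda_0=4(\lambda+2)/c$ and use $\mu_r^\lambda\le Ce^{c\mu_r/4}$. The lemma follows, with $c/2$ in place of $c$. □

LEMMA 6. *Suppose that $J$ true change points lie strictly between $s$ and $t$. For $D\ge0$, let $Z_{st}(D)$ be the total weight of the partitions of $st$ whose mixed blocks have total depth at least $D$. Then*

$$\|Z_{st}(D)\|\le C^{J+1}e^{-cD}W_{st}^\alpha.$$

PROOF. Group the partitions according to their set of mixed blocks. Given that set, each piece $uv$ of $st$ is divided at points $u\le x\le y\le v$ as follows. If the piece lies within a single mixed block, take $x=y=v$. Otherwise let $ux$ and $yv$ be its initial and final intersections with mixed blocks, either of which may be empty. The stretch $xy$ is then partitioned freely.

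The weight of the group is the product of $c_{ij}f_{ij}$ over the mixed blocks and of $Z_{xy}$ over the pieces. By Lemmas 1, 3 and 5, the group contributes at most

$$C^{J+1}e^{-cD}\prod_{uv}(w_{ux}w_{xy}w_{yv})^\alpha$$

to $\|Z_{st}(D)\|$. A group is determined by the pairs $(x,y)$ together with the list of those true change points that are endpoints. There are at most $2^J$ lists. For each piece, two applications of (2) bound the sum over $(x,y)$ by $Cw_{uv}^\alpha$. □

THEOREM 2. *Let $\Pi$ be nondegenerate, and assume* (1) *and either* (R) *or* (F). *For every $\varepsilon>0$ there are constants $\Lambda,C,c$, not depending on $n$, $K$ or the $m_r$, such that the following hold whenever* (5) *does.*

(a) *For $1\le r\le K$ and $1\le A\le\min(n_r,n_{r+1})$,*

$$\Pr\{\rho\text{ has no change point at distance less than }A\text{ from }m_r\}\le Ce^{-cA}.$$

(b) *For $A\ge1$, count the change points of $\rho$ that lie in the $r$th segment at distance at least $A$ from all of $m_1,\dots,m_K$. The expectation of this count under $\Pr$ is at most*

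$$CA^{1+\varepsilon-\lambda}\quad\text{if }1<r\le K,\qquad\quad CA^{1+\varepsilon-\lambda}+Cn_r^{\varepsilon-1}\quad\text{if }r=1\text{ or }r=K+1.$$

PROOF. Comparing $\rho$ with the true partition over the whole sequence would cost a factor $C^K$. We will instead compare them between two endpoints of $\rho$ near the place of interest.

We may assume $\varepsilon<\min(1,\kappa-2)$. Choose $\alpha\in(2/\kappa,1)$ with $\lambda(1-\alpha^2)\le\varepsilon/2$. Given $\rho$, set $\mu_r=0$ when $m_r$ is an endpoint, so that $\mu_0=\mu_{K+1}=0$. For $1\le r\le K$, $\mu_r$ is then the least of $n_r$, $n_{r+1}$ and the distance from $m_r$ to the nearest endpoint. We use the following fact and its mirror image.

(∗) *If $\rho$ has an endpoint $x\in[m_r,m_{r+1}]$, it has an endpoint $s\le x$ such that $|s-m_r|\le\phi(\mu_r)$ and no true change point lies strictly between $s$ and $m_r$.*

If $m_r$ is an endpoint, take $s=m_r$. Otherwise $m_r$ is inside a block $ij$ with $j\le x$, and $\mu_r=\min(m_r-i,\ j-m_r,\ n_r)$. If the first term attains the minimum, take $s=i$. If not, take $s=j$. Then either $j-m_r=\mu_r$, or else $\mu_r=n_r$ and $j-m_r\le n_{r+1}\le e^{\mu_r/\Lambda}$. This proves (∗).

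(a) Suppose that $\mu_r\ge A\ge1$. Let $k$ maximize $\mu_k-|k-r|$ over $1\le k\le K$. Then

$$\mu_k\ge A+|k-r|,\qquad\mu_{k'}\le\mu_k+|k'-k|\quad\text{for }0\le k'\le K+1.$$

So $m_k$ lies inside a mixed block $ij$ of depth $D\ge\mu_k$. Let $m_a,\dots,m_{a'}$ be the true change points inside this block, and put $J=a'-a+1$. Each of them adds at least 1 to $D$, and all but the first and last add at least $\Lambda\log2$. Therefore

$$J\le\min(D,\ 2+2D/\Lambda),\qquad\max(\mu_{a-1},\mu_{a'+1})\le\mu_k+J\le2D.$$

By (∗) there are endpoints $s\le i$ and $t\ge j$, within $\phi(2D)$ of $m_{a-1}$ and $m_{a'+1}$ respectively, with at most $J+2$ true change points strictly between them.

For given $k$ and $D$, the number of possible choices of $(a,a',s,t)$ is at most $D^2(2\phi(2D)+1)^2\le25D^4e^{4D/\Lambda}$. For each choice, the part of $\rho$ between $s$ and $t$ is one of the partitions counted in $Z_{st}(D)$. By Lemmas 2 and 6, this has probability at most $C^{5+2D/\Lambda}e^{-cD}$.

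Hence there are $\Lambda_1\ge\Lambda_0$ and $c_1>0$ such that, for all $\Lambda\ge\Lambda_1$, the total for given $k$ and $D$ is at most $Ce^{-c_1D}$. It follows that

$$\Pr\{\mu_r\ge A\}\le\sum_k\ \sum_{D\ge A+|k-r|}Ce^{-c_1D}\le Ce^{-c_1A}\qquad(A\ge1),\tag{8}$$

with $C$ and $c_1$ independent of $\Lambda$. The event in (a) implies $\mu_r\ge A$, so (a) is proved.

(b) Take $\Lambda=\max(\Lambda_1,\,8\lambda/(c_1\varepsilon))$. Let $m_{r-1}<x<m_r$, and let $h$ be the distance from $x$ to the nearest of $m_1,\dots,m_K$. By symmetry we may suppose that $r\le K$. We will show that

$$\Pr\{x\text{ is a change point}\}\le Ch^{\varepsilon-\lambda}+C\,1_{\{r=1\}}\,n_1^{\varepsilon-1}x^{1+\varepsilon-\lambda}.\tag{9}$$

Since $1+\varepsilon-\lambda<-1$, summing (9) over the $x$ with $h\ge A$ gives (b).

Put $M=(\lambda/c_1)\log h$, so that $\phi(M)\le Mh^{\varepsilon/8}$. As (9) is trivial for bounded $h$, we may assume that $M\ge1$ and $\phi(M)\le h^{\varepsilon/4}\le h/2$. By (8), both $\mu_{r-1}$ and $\mu_r$ are at most $M$, except with probability $Ch^{-\lambda}$.

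When they are, and $x$ is a change point, (∗) supplies endpoints $s<x<t$ within $h^{\varepsilon/4}$ of $m_{r-1}$ and $m_r$, with $s=0$ if $r=1$. At most two true change points lie strictly between $s$ and $t$, and there are at most $9h^{\varepsilon/2}$ such pairs. By Lemma 2 with $Y=Z_{sx}Z_{xt}$, and Lemma 6 with $D=0$, each pair contributes at most $C(W_{sx}W_{xt}/W_{st})^{\alpha^2}$.

Let $u=\max(s,m_{r-1})$ and $v=\min(t,m_r)$. We claim that

$$\frac{W_{sx}W_{xt}}{W_{st}}=\frac{w_{ux}w_{xv}}{w_{uv}}\le Ch^{-\lambda}+C\,1_{\{r=1\}}\,\frac{x^{1-\lambda}}{n_1}.\tag{10}$$

For $r>1$ this holds because $x-u$ and $v-x$ are both at least $h/2$. For $r=1$ the ratio is $x^{1-\lambda}(v-x)^{-\lambda}v^{\lambda-1}$, with $v-x\ge h/2$ and $v\ge n_1/2$. The first term of (10) then covers $x\ge v/2$, and the second covers $x<v/2$.

Raise (10) to the power $\alpha^2$ and multiply by $9h^{\varepsilon/2}$. By the choice of $\alpha$, and because $h\le n_1$ when $r=1$, we obtain (9). □

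Let $\Delta$ be the Hausdorff distance between the change points of $\rho$ and $\{m_1,\dots,m_K\}$, with $\Delta=\infty$ for $\rho_0$. Thus $\Delta<A$ means that every point of either set is at distance less than $A$ from the other set. The next result establishes the conjecture of Barry and Hartigan for the present class of models.

COROLLARY. *Let $\Pi$ be nondegenerate, let $K\ge1$, and suppose that $\min_rn_r/\log n\to\infty$.*

(a) *If* (1) *and either* (R) *or* (F) *hold with constants independent of $n$, then under $\Pr$,*

$$\Delta=O_p\big(K^{1/(\lambda-1)+\varepsilon}\big)\qquad\text{for every }\varepsilon>0.$$

*In particular, $\Delta=O_p(1)$ if $K$ is bounded.*

(b) *Let $K$ be fixed, and let $\theta_1,\dots,\theta_{K+1}$ be independent draws from $\Pi$, conditioned only on $P_{\theta_r}\ne P_{\theta_{r+1}}$ for each $r$. Then $\Delta=O_p(1)$.*

PROOF. Let $n_*=\min_rn_r$. Condition (5) holds eventually for every $\Lambda$. For small $\varepsilon'>0$ and large $n$, Theorem 2 gives

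$$\Pr\{\Delta\ge A\}\le CK\big(e^{-cA}+e^{-cn_*}+A^{1+\varepsilon'-\lambda}\big)+Cn_*^{\varepsilon'-1}.$$

Since $Ke^{-cn_*}\to0$, this proves (a).

In (b), the conditioning event has positive probability by nondegeneracy. Two distributions $P_\theta$ and $P_{\theta'}$ differ exactly when $P_\theta B>a>a'>P_{\theta'}B$ for some rationals $a,a'$ and some $B$ in a fixed countable generating algebra. The conditioning event is therefore a countable union of rectangles $\prod S_r$, each satisfying (1) for some $\delta$. Finitely many rectangles of positive mass cover all but an arbitrarily small part of it. Conditionally on any one of them (R) holds, and (a) applies. □

**6. The shortest detectable segment.** The logarithm in (5) is needed. For one change point we can give the exact constant.

THEOREM 3. *Let $\Pi$ be nondegenerate, and let there be one change point, at $m\le n/2$. Suppose that $\theta_1,\theta_2$ do not depend on $n$ and satisfy* (F), *and that*

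$$0<I=P_{\theta_1}\log\frac{f(X|\theta_1)}{f(X|\theta_2)}<\infty.$$

(a) *If $\liminf mI/\log n>1$, then $\Delta=O_p(1)$.*

(b) *If $\limsup mI/\log n<1$, then $p(\rho_0|\mathbf X)\to1$ in probability.*

PROOF. (a) Condition (1) holds because $P_{\theta_1}\ne P_{\theta_2}$. Take $\alpha\in(2/\kappa,1)$ with $(\lambda-1)\alpha^2>1$. Call the blocks $0j$ with $j>2m$ *exceptional*. For any other mixed block the ratio (7) equals $D^\lambda$, so Lemma 5 holds without (5). Hence so does Lemma 6, if exceptional blocks are left out of the sums.

Apply Lemma 2 with $s=0$ and $t=n$, and use (10) and its mirror image. For $1\le A\le m$ we obtain

$$\Pr\{\Delta\ge A,\ \rho\text{ has no exceptional block}\}\le C\big(e^{-cA}+A^{1-\lambda\alpha^2}+m^{-\alpha^2}\big).$$

It remains to show that exceptional blocks have vanishing probability.

Choose $I'<I$ with $\liminf mI'/\log n>1$. The variational formula of Donsker and Varadhan (1975) states that $I$ is the supremum of $P_{\theta_1}\psi-\log P_{\theta_2}e^\psi$ over bounded measurable $\psi$. After adding a constant, we can therefore find a bounded $\psi$ with $P_{\theta_1}\psi>0$ and $P_{\theta_2}e^\psi<e^{-I'}$. The event $E=\{\sum_{l\le m}\psi(X_l)\ge0\}$ has $PE\to1$. By Markov's inequality, $P_\theta E\le e^{-mI'}$ on the set $\Theta'=\{\theta:P_\theta e^\psi\le e^{-I'}\}$.

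Write $f_{0j}=f'+f''$, integrating over $\Theta'$ and over its complement. The integral of $1_Ef'$ over the first $m$ observations is at most $e^{-mI'}f_{mj}$. Hölder's inequality in those variables gives $\|1_Ef'\|\le e^{-\alpha mI'}\|f_{mj}\|$.

Outside $\Theta'$, the mean of $e^\psi$ exceeds $P_{\theta_2}e^\psi$ by at least a fixed amount. Hoeffding's inequality for the average of $e^{\psi(X_l)}$ over $m<l\le j$, together with Lemma 1(c), gives $\|f''\|\le2e^{-c(j-m)}$.

For $j>2m$ we have $c_{0j}(j-m)^{-d/2}\le Cjm^{\lambda-1}W_{0j}$. By (3),

$$\frac{\|1_Ec_{0j}f_{0j}\|}{W_{0j}^\alpha}\le C\big(nm^{\lambda-1}e^{-mI'}\big)^\alpha+Cj^{\lambda+d/2}e^{-cj},$$

which tends to 0 uniformly in $j>2m$. Lemma 3 and (2) now show that $\|1_E\sum_{j>2m}c_{0j}f_{0j}Z_{jn}\|=o(W_{0n}^\alpha)$. Lemma 2 and $PE\to1$ complete the proof of (a).

(b) Choose $\gamma',\gamma$ with $\limsup mI/\log n<\gamma'<\gamma<1$. The density of $P$ with respect to the law of a sample from $P_{\theta_2}$ is $\prod_{l\le m}f(X_l|\theta_1)/f(X_l|\theta_2)$. By the law of large numbers, it is at most $n^{\gamma'}$ with $P$-probability tending to 1. Theorem 1(a) then gives

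$$P[1-p(\rho_0|\mathbf X)]\le o(1)+n^{\gamma'}P_{\theta_2}\Omega_n^\gamma\le o(1)+Cn^{\gamma'-\gamma}\to0.\qquad\square$$

**7. Counting and locating the change points.** In their simulations Barry and Hartigan found that the posterior tends to overstate the number of changes. Under the conditions of Theorem 2 the excess is limited: taking $A=1$ in part (b) shows that the expected number of change points is at most $CK$.

The excess can also be removed. In the setting of the Corollary, suppose that $A_n/K^{1/(\lambda-1)+\varepsilon}\to\infty$ for some $\varepsilon>0$, and that $4A_n\le\min_rn_r$. Join change points of $\rho$ that are less than $2A_n$ apart. Whenever $\Delta<A_n$ there are exactly $K$ groups, so the number of groups is a consistent estimate of $K$.

The superfluous change points do stray polynomially far when $K$ is large, as the following result shows.

THEOREM 4. *Let the observations be normal with variance $1$, and let $\Pi$ be $N(0,\sigma_0^2)$, so that $\lambda=\kappa+\frac12$. Let the true means be nonrandom and bounded in absolute value by a constant $M$. Suppose that $K\to\infty$, and that the integers $A$ satisfy $A/\log K\to\infty$, $A^{\lambda-1}/K\to0$ and $5A\le\min_rn_r$. Then $\Pr\{\Delta<A\}\to0$.*

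PROOF. Consider the $(K-1)A$ points $x$ with $m_r+2A\le x<m_r+3A$ for some $1\le r<K$. If $\Delta<A$, such a point lies inside a block $ij$ of $\rho$ with $|i-m_r|<A$ and $|j-m_{r+1}|<A$. Thus $A<x-i<4A$ and $j-x>A$.

At most $4KA^2$ intervals $ix$ and $xj$ can arise in this way. Except with probability at most $8KA^2e^{-A/2}\to0$, all their sample means are bounded by $M+1$ in absolute value. Suppose that they are.

If $\hat f_{ij}$ is the maximized likelihood of a block of length $N$ with mean $\bar X_{ij}$, then

$$f_{ij}=\hat f_{ij}\,(1+N\sigma_0^2)^{-1/2}\exp\Big\{-\frac{\bar X_{ij}^2}{2(\sigma_0^2+1/N)}\Big\}.$$

Since $\hat f_{ix}\hat f_{xj}\ge\hat f_{ij}$, adding the change point $x$ multiplies the posterior probability of $\rho$ by

$$\frac{g(x-i)g(j-x)}{g(j-i)}\cdot\frac{f_{ix}f_{xj}}{f_{ij}}\ge cA^{-\kappa}A^{-1/2}=cA^{-\lambda}.$$

Different pairs $(\rho,x)$ give different partitions, because $x$ is the only change point of the new partition at distance at least $A$ from all the true ones. Their posterior probabilities add to at most 1, so $c(K-1)A^{1-\lambda}\,p(\Delta<A|\mathbf X)\le1$. The factor in front of the posterior probability tends to infinity. □

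Take, for example, the jump probabilities $g(j)=4/[j(j+1)(j+2)]$ suggested by Barry and Hartigan, for which $\kappa=3$. Suppose that the normal means are bounded, that their jumps are bounded away from zero, and that $K\to\infty$ with $\min_rn_r\ge K^{2/5}$ and $\min_rn_r/\log n\to\infty$. The Corollary and Theorem 4 together give, for every $\sigma_0>0$,

$$\frac{\log\Delta}{\log K}\to\frac25\quad\text{in probability}.$$

Estimators designed for normal data can do better in Hausdorff distance; see Verzelen, Fromont, Lerasle and Reynaud-Bouret (2023). The difference is due to the superfluous change points alone. By Theorem 2(a), with probability tending to 1, every true change point in this example has a posterior change point within a constant multiple of $\log K$.
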